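\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{again}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\Large\bf Sequences of regressions of four types\\[1mm] and their Markov equivalence}\\[6mm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}: In a sequence of joint response regressions, the missing edges of each regression can be given four different meanings. Wermuth and Sadeghi characterised Markov equivalence for one of them. We do so for all four, with the type free to change from one response to the next and from one graph to the other. Two such chain graphs are Markov equivalent if and only if they agree in their skeletons, their complexes and one further configuration in four nodes. We then treat all separable graphs with five types of edge, with no restriction on cycles. For these we prove a parity criterion for Markov equivalence and give a deterministic polynomial time algorithm, which also decides inclusion of independence structures. The algorithm needs no separating sets, and we show that finding such sets is NP-hard.

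\section{Introduction}

When a joint response is regressed on its past, two choices fix the meaning of the missing edges. An independence of two response components may be stated given the past alone, or given the other components as well. The same choice arises for an independence of a component and a regressor. There are thus four types of regression, and a study with several joint responses may call for more than one of them.

In the regression graphs of Wermuth and Sadeghi (2012), responses are conditioned on their past alone. The main theorem of that paper says that the skeleton and the collision {\sf V}s determine the Markov equivalence class of such a graph. We ask what takes the place of this criterion when all four types are permitted, and when the graph need not be ordered at all.

Four variables show that something new is needed. Let $(Y_1,Y_2,Y_3)$ be a joint response to $Y_4$, constrained by
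\begin{equation}\label{star}
1\ci3\,|\,4,\qquad 1\ci4\,|\,\{2,3\},\qquad 3\ci4\,|\,\{1,2\}.
\end{equation}
The skeleton is a star with centre 2. The centre is outside the conditioning set for the pair $(1,3)$ and inside it for the other two pairs. All this holds also for the directed acyclic graph with arrows $1\to2\leftarrow3$ and $2\to4$. Yet that graph implies $1\ci3$ instead of $1\ci3\,|\,4$.

Section 2 gives the definitions and states the three theorems. Section 3 relates Gaussian regressions to sums over walks, and Section 4 collects properties of walks in chain graphs. Earlier criteria are discussed in Section 5. The theorems are proved in Section 6, and the Appendix contains the hardness result.

\section{Concepts, notation and the main statements}

A graph has a finite node set $N$, no loops, and edges of five types: \term{arrows}, and \term{full}, \term{dashed}, \term{dotted} and \term{wavy lines}. Dashed lines are the bidirected edges of other authors. We write $i\cdots k$ for a dotted and $i\sim k$ for a wavy line. Nodes joined by an edge are \term{coupled}, and the coupled pairs form the \term{skeleton}. A graph is \term{simple} if no pair has more than one edge. The subgraph of $G$ induced by $A\subseteq N$ is $G_A$. Graphs that are compared have the same node set.

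An \term{$ik$-walk} leads from $i$ to $k$ along edges, in either direction. Its length is its number of edges. Since nodes may recur, we distinguish the \term{positions} on a walk from the nodes they carry. A \term{segment} is the part of a walk from one position to another. A \term{chordless path} is a walk with distinct nodes, of which only consecutive ones are coupled.

Each edge other than a full line has a \term{mark} at either end. An arrow has a tail and a head, a dashed line two heads, a dotted line two dots, and a wavy line two waves.

\begin{defn}
Let $\rho$ be a segment of a walk, possibly a single position, that is preceded and followed by edges other than full lines. Consider the marks of these two edges at $\rho$. Then $\rho$ is a \term{collision section} if either
\begin{itemize}
\item[(i)] all edges of $\rho$ are full lines, and the marks are two heads, a head and a dot, or two waves; or
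\item[(ii)] one edge of $\rho$ is wavy, any others are full lines, and the marks are two heads.
\end{itemize}
\end{defn}

Call a maximal segment of full lines, possibly a single position, a \term{run}. A section of kind (i) is one run. A section of kind (ii) consists of two runs, each between a head and a wave. Hence distinct collision sections are disjoint. Also, the collision sections of a segment are those of the whole walk that contain only inner positions of the segment.

A position in no collision section is \term{transmitting}. The endpoints are transmitting, and so is each position at which an edge of the walk has a tail. The number of collision sections of a walk $w$ in $G$ is $\kappa_G(w)$. A \term{trek} is a walk without collision sections. A \term{collision walk} has positive length and no transmitting inner position.

\begin{defn}
A walk is \term{active given $C$} if each collision section has a node in $C$ and no transmitting position has. A set $C\subseteq N\setminus\{i,k\}$ \term{separates} distinct nodes $i,k$ if no $ik$-walk is active given $C$.
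\end{defn}

Without wavy lines this is the criterion of Lauritzen and Sadeghi (2018), which reduces to the usual ones for regression graphs, ancestral graphs, and LWF and AMP chain graphs. The rule for wavy lines is justified in Proposition \ref{gauss}.

Let $\J(G)$ be the set of statements $i\ci k\,|\,C$ for which $C$ separates $i,k$ in $G$. Two node sets are separated when all their pairs are. Graphs $G,H$ are \term{Markov equivalent} if $\J(G)=\J(H)$. Following Meek and Sadeghi (2026), a graph is \term{separable} if each uncoupled pair has a separating set.

In a simple graph we identify a walk with its node sequence, so that simple graphs with the same skeleton have the same walks. A \term{shortening} of $w$ is a walk with the same endpoints that is a proper subsequence of $w$. A walk with distinct endpoints is \term{tight given $C$} if it is active given $C$ and none of its shortenings is. It is \term{tight} if this holds for some $C$.

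A \term{chain graph} is a simple graph with nodes partitioned into ordered blocks $g_1,\dots,g_J$. The nodes of $g_j$ have \term{level} $j$. Each block is of one type, full, dashed, dotted or wavy, and its edges are lines of that type. Edges between blocks are arrows pointing to the lower level. Write $g_{>j}=g_{j+1}\cup\dots\cup g_J$ for the past of $g_j$, and $g_{\ge j}=g_j\cup g_{>j}$. A missing edge for $i\in g_j$ and $k\in g_{\ge j}$ stands for $i\ci k\,|\,C_G(i,k)$, with the following conditioning sets.

\begin{center}
\begin{tabular}{llll}
\toprule
block $g_j$ & type of regression & $k\in g_j$ & $k\in g_{>j}$\\
\midrule
full & LWF & $g_{\ge j}\setminus\{i,k\}$ & $g_{\ge j}\setminus\{i,k\}$\\
dotted & AMP & $g_{\ge j}\setminus\{i,k\}$ & $g_{>j}\setminus\{k\}$\\
wavy & dual to AMP & $g_{>j}$ & $g_{\ge j}\setminus\{i,k\}$\\
dashed & multivariate regression & $g_{>j}$ & $g_{>j}\setminus\{k\}$\\
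\bottomrule
\end{tabular}
\end{center}

The \term{Gaussian model} of $G$ consists of the regular Gaussian distributions with these independences. The rows correspond to types I to IV of Drton (2009). For the third row we treat only the pairwise form shown here, and make no claim about his block-recursive form, which conditions on neighbours within the block.

\begin{defn}
A \term{complex} is a chordless path whose inner nodes form one collision section. A complex in three nodes is a \term{collision {\sf V}}. An \term{anchored {\sf V}} is a quadruple $(i,h,k,z)$ of distinct nodes with $i\sim h\sim k$ and $z\to h$, such that $i$ is coupled to neither $k$ nor $z$.
\end{defn}

Complexes are compared as node sequences, whatever their edges. The graph of \eqref{star} is the anchored {\sf V} with $1\sim2\sim3$ and $4\to2$. We can now state the results.

\begin{theorem}\label{t1}
Two chain graphs are Markov equivalent if and only if they have the same skeleton, the same complexes and the same anchored {\sf V}s. This holds if and only if they have the same Gaussian model.
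\end{theorem}

\begin{theorem}\label{t2}
Two simple separable graphs $G,H$ are Markov equivalent if and only if they have the same skeleton and $\kappa_G(w)\equiv\kappa_H(w)\pmod 2$ for every tight walk $w$ of $G$.
\end{theorem}

\begin{theorem}\label{t3}
For a separable graph $G$ and an arbitrary graph $H$, one can decide in deterministic polynomial time whether $\J(G)\subseteq\J(H)$. In particular, Markov equivalence of separable graphs is decidable in polynomial time.
\end{theorem}

A regression graph has dashed blocks for the responses and a last, full block for the context variables. It has no anchored {\sf V}, and its complexes are its collision {\sf V}s. Theorem \ref{t1} therefore contains Theorem 1 of Wermuth and Sadeghi (2012). The widest published extensions that we know are those of Pe\~na (2014) and of Meek and Sadeghi (2026). Theorems \ref{t2} and \ref{t3} apply to a class that properly contains both of their classes; see Section 5. The restriction to simple graphs in Theorem \ref{t2} loses nothing, by Corollary \ref{simple}.

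\section{Gaussian regressions and sums over walks}

Expanding covariances as sums over walks is a familiar device; see Malioutov, Johnson and Willsky (2006) for concentration graphs. We use noncommuting weights, so that different walks cannot cancel.

A \term{step} is an edge together with a direction of traversal. Take the steps of $G$ as noncommuting indeterminates for formal power series with integer coefficients. A walk is identified with the product of its steps, which is 1 for length zero. An \term{$ik$-series} is a possibly infinite integer combination of $ik$-walks. Put $\eps_G(w|C)=(-1)^{\kappa_G(w)}$ if $w$ is active given $C$, and $\eps_G(w|C)=0$ otherwise. Define
\[
F^G_{ik|C}=\sum_{ik\text{-walks }w}\eps_G(w|C)\,w,\qquad
B_{ik}=\sum_{\text{collision }ik\text{-walks }w}(-1)^{\kappa_G(w)}\,w,\qquad K_G=I-B .
\]

\begin{lemma}\label{expand}
For any graph $G$, any $C\subseteq N$ and $R=N\setminus C$, the inverse of the submatrix $(K_G)_{RR}$ has entries $F^G_{ik|C}$.
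\end{lemma}

\begin{proof}
The inverse is $\sum_{m\ge0}(B_{RR})^m$. The coefficient of an $ik$-walk $w$ is a signed count of the ways to cut $w$ into collision walks at inner positions with nodes in $R$. The pieces are collision walks exactly when the uncut inner positions form a union of collision sections of $w$. Each uncut section then contributes a factor $-1$.

So every transmitting inner position must be cut, and the coefficient is zero if one of them has its node in $C$. Otherwise, each collision section $\rho$ is cut either nowhere or, if it avoids $C$, everywhere. The coefficient is then $\prod_\rho(\mathbf 1\{\rho\cap C=\emptyset\}-1)=\eps_G(w|C)$.
\end{proof}

\begin{prop}\label{gauss}
Let $G$ be a chain graph. Every statement in $\J(G)$ holds throughout its Gaussian model. Moreover, $i\ci k$ holds throughout this model if and only if $G$ has no $ik$-trek.
\end{prop}

\begin{proof}
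Up to its mean, a regular Gaussian distribution is specified by the coefficient matrix $\Pi$ and the residual covariance matrix $\Omega$ in the regression of each $g_j$ on $g_{>j}$. Missing lines prescribe zeros in $\Omega^{-1}$ for full and dotted blocks, and in $\Omega$ otherwise. Missing arrows prescribe zeros in $\Omega^{-1}\Pi$ for full and wavy blocks, and in $\Pi$ otherwise. The remaining entries of these matrices range over an open set, and all conditional covariances are rational functions of them.

Rescale the variables so that the constrained one of $\Omega,\Omega^{-1}$ has unit diagonal. The parameters of the block are then a symmetric matrix $W$ of weights on its lines and a matrix $\Gamma$ of weights on the arrows pointing to it. The block adds to the overall concentration matrix the terms $\Omega^{-1}$, $-\Omega^{-1}\Pi$ with its transpose, and $\Pi^{\sf T}\Omega^{-1}\Pi$, where
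\[
\begin{array}{llll}
 &\Omega^{-1}&\Omega^{-1}\Pi&\Pi^{\sf T}\Omega^{-1}\Pi\\[1mm]
\text{full}&I-W&\Gamma&\Gamma^{\sf T}(I-W)^{-1}\Gamma\\
\text{dotted}&I-W&(I-W)\Gamma&\Gamma^{\sf T}(I-W)\Gamma\\
\text{wavy}&(I+W)^{-1}&\Gamma&\Gamma^{\sf T}(I+W)\Gamma\\
\text{dashed}\quad&(I+W)^{-1}\quad&(I+W)^{-1}\Gamma\quad&\Gamma^{\sf T}(I+W)^{-1}\Gamma .
\end{array}
\]
A collision walk has no tail at an inner position. It therefore consists of $m$ lines of one block, with an arrow pointing into the block at none, one or both of its ends. In these three cases the possible values of $m$ are
\[
\begin{array}{llll}
\text{full}&m=1&m=0&m\ge0\\
\text{dotted}&m=1&m\le1&m\le1\\
\text{wavy}&m\ge1&m=0&m\le1\\
\text{dashed}\quad&m\ge1\quad&m\ge0\quad&m\ge0 .
\end{array}
\]
The inner nodes form a single collision section if the block is full or wavy and there are two arrows. Otherwise each inner position is a collision section. Expanding the first array in powers of $W$ now shows that, for small weights, the concentration matrix is $K_G$ evaluated at the weights. All series converge absolutely there.

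By Lemma \ref{expand}, the covariance of $Y_i,Y_k$ given $Y_C$ is then the value of $F^G_{ik|C}$. If $C$ separates $i,k$, this covariance vanishes on an open set of parameters, hence identically. For $C=\emptyset$ and small positive weights, it is a sum with one positive term for each $ik$-trek.
\end{proof}

\section{Treks and separating sets in chain graphs}

\begin{lemma}\label{trek}
A walk in a chain graph is a trek if and only if
\begin{itemize}
\item[\rm(T1)] its levels first weakly rise and then weakly fall,
\item[\rm(T2)] dashed and dotted lines occur only at its highest level, and
\item[\rm(T3)] no two consecutive edges are both dashed or both wavy.
\end{itemize}
\end{lemma}

\begin{proof}
A collision section between two arrows violates (T1). One between an arrow and a dashed or dotted line violates (T2). Any other violates (T3).

Conversely, a trek satisfies (T3). If (T1) failed, some segment within one block would lie between two arrowheads. If it has only full lines, no line, or a single wavy line, it is a collision section. If it has dashed or dotted lines, its first node is one. So (T1) holds. Each maximal segment within a block below the highest level then meets an arrowhead, which gives (T2).
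\end{proof}

\begin{lemma}\label{chord}
Let $w$ be a trek in a chain graph, with distinct endpoints, and suppose that no shortening of $w$ is a trek. If two nonconsecutive positions carry equal or coupled nodes, then these nodes lie in one wavy block, and $w$ rises above that block between the two positions.
\end{lemma}

\begin{proof}
Delete all positions between the two, and merge the two if their nodes are equal. The resulting shortening $v$ satisfies (T1). If the nodes have different levels, the new edge is an arrow and (T2), (T3) persist, so that $v$ is a trek. Hence the nodes lie in one block $g$.

If $w$ stays in $g$ between them, then $g$ is full or dotted by (T3), and $v$ is again a trek. So $w$ rises above $g$, and $g$ is the highest block on $v$. By (T2), all dashed and dotted lines of $w$ have been deleted. Thus $v$ satisfies (T2), and it can violate (T3) only if $g$ is wavy.
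\end{proof}

\begin{lemma}\label{canon}
Let $a,b$ be uncoupled in a chain graph $G$, and let $C=C_G(a,b)$. An $ab$-walk that is tight given some $S\supseteq C$ has no node in $C$. Furthermore, $C$ separates $a,b$, so that $G$ is separable.
\end{lemma}

\begin{proof}
Let $a\in g_j$, $b\in g_{\ge j}$ and $A=C\cup\{a,b\}$. Let $v$ be tight given $S$. No transmitting inner position of $v$ carries $a$ or $b$, since cutting there would give an active shortening. Hence no such position has its node in $A$.

Suppose that $v$ has a node of $C$, in a block $g$. Then $g$ and all higher blocks are contained in $A$. An arrow that touches $g$ has its tail in $A$, so on $v$ this tail is at an endpoint. It follows that all inner nodes of $v$ lie in $g$, and hence in collision sections. The first edge is not an arrow, because the level of $g$ is at least $j$. Thus $g=g_j$ and $C=g_{\ge j}\setminus\{a,b\}$.

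The first edge precedes a collision section, so $g$ is not full. This leaves two cases. If $g$ is dotted and $b\in g$, then $v$ has only dotted lines. If $g$ is wavy and $b\notin g$, then $v$ consists of wavy lines followed by one arrow. In both cases the last inner position is transmitting, a contradiction.

Next suppose that some $ab$-walk is active given $C$. A shortest one is tight, so it avoids $C$ and is a trek. By (T1), its inner nodes lie in $g_j\setminus A$, and so $C$ is one of the sets in the table that exclude $g_j$. If $b\in g_j$, the block is dashed or wavy, contradicting (T3). If $b\notin g_j$, it is dashed or dotted, contradicting (T2).
\end{proof}

\section{Earlier results on Markov equivalence}

The results in this section serve for comparison and are not used in the proofs.

\begin{prop}\label{old}
{\em (Verma and Pearl, 1990; Frydenberg, 1990; Andersson, Madigan and Perlman, 2001; Wermuth and Sadeghi, 2012; Pe\~na, 2014).}
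Within each of the classes of directed acyclic graphs, LWF chain graphs, AMP chain graphs, regression graphs and marginal AMP chain graphs, Markov equivalence amounts to equality of the skeletons and of the complexes.
\end{prop}

Pe\~na's graphs are separable and include the chain graphs with dashed and dotted blocks, but they have no full lines in our sense. Sonntag and Pe\~na (2015) study when a graph of one of the three usual chain graph types has an equivalent graph of another type. Chain graphs that mix these three types were defined by Lauritzen and Sadeghi (2018), who expressly left out the remaining type.

For maximal ancestral graphs, Zhao, Zheng and Liu (2005) gave a criterion in terms of minimal collision paths. Polynomial time tests are due to Ali, Richardson and Spirtes (2009) and Hu and Evans (2020), among others. Meek and Sadeghi (2026) extended the criterion of Zhao, Zheng and Liu to all separable graphs with arrows, full lines and dashed lines, by means of their minimal inducing walks. They also gave a criterion in terms of separation properties.

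With dotted lines, the collision walks between uncoupled nodes no longer suffice. Consider
\[
G:\ 1\cdots2\cdots3\cdots4,\ \ 4\to2,\qquad\qquad H:\ 1\cdots2\cdots3\leftarrow4,\ \ 4\to2 .
\]
In both graphs $\{2,4\}$ separates $1,3$. In both, the only collision walk between distinct uncoupled nodes is $(1,2,4)$, up to reversal. But the only set separating $1,4$ is $\{3\}$ in $G$ and $\emptyset$ in $H$. Theorem \ref{t2} detects the difference with the tight walk $(1,2,3,4)$.

Wavy lines give structures outside all the classes above. In the graph of \eqref{star}, $\{4\}$ separates $1,3$, and $\{2\}$ separates 4 from both. An equivalent graph without wavy lines would have the same star as skeleton, with a collision on $(1,2,3)$ and none on $(1,2,4)$ or $(3,2,4)$. An edge from 1 or 3 then has a head at 2, so an edge for the pair $(2,4)$ is a full line or the arrow $2\to4$. Either way $(1,2,4,2,3)$ is active given $\{4\}$, a contradiction.

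\section{The new results and their proofs}

The idea is to fit the weights of one graph to the series of another and to examine the shortest walk on which the fit fails. This is a formal version of working with covariance matrices near the identity, as Ln\v{e}ni\v{c}ka and Mat\'u\v{s} (2007) and Boege (2020) do to realise Gaussian independence structures.

For any graph $G$, let $D^G$ be the diagonal part of $K_G$, and put $M_G=I-(D^G)^{-1}K_G$. The diagonal entries of $D^G$ have constant term 1. The matrix $M_G$ has zero diagonal. For $i\ne k$, its $ik$-entry is the sum of the steps from $i$ to $k$ plus a combination of longer $ik$-walks. By Lemma \ref{expand}, with $R=N\setminus C$,
\begin{equation}\label{inv}
\big[(I-(M_G)_{RR})^{-1}\big]_{ik}=F^G_{ik|C}\,D^G_{kk}.
\end{equation}

Now let $G$ be simple and $H$ arbitrary. For each step of $G$, from $i$ to $k$ say, we substitute an $ik$-series $\theta_{ik}$ in the steps of $H$, without constant term, such that
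\[
M_G(\theta)_{ik}=(M_H)_{ik}\quad\text{for all $i,k$ coupled in }G .
\]
To obtain $\theta$, start at zero and iterate, for all these ordered pairs at once,
\begin{equation}\label{iter}
\theta_{ik}\ \longleftarrow\ (M_H)_{ik}-\{M_G(\theta)_{ik}-\theta_{ik}\}.
\end{equation}
Each term in braces has degree at least two in $\theta$. So the terms of length at most $m$ are final after $m$ rounds, and the limit is a solution. Put
\[
\Delta=M_H-M_G(\theta),\qquad \Delta_{ik}=\sum_{ik\text{-walks }w\text{ of }H}\delta(w)\,w .
\]
Let $\ell$ be the least length of a walk with $\delta(w)\ne0$, and $\ell=\infty$ if $\Delta=0$. A walk of length $\ell$ with $\delta(w)\neq0$ is \term{critical}. By construction, its endpoints are distinct and uncoupled in $G$.

For $P=(I-(M_H)_{RR})^{-1}$ and $Q=(I-M_G(\theta)_{RR})^{-1}$, one has $P-Q=P\Delta_{RR}Q$. Both $P$ and $Q$ have constant term $I$. Hence \eqref{inv} gives, for all $i,k\notin C$,
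\begin{equation}\label{key}
F^H_{ik|C}\,D^H_{kk}-F^G_{ik|C}(\theta)\,D^G_{kk}(\theta)=\Delta_{ik}+(\text{terms of length greater than }\ell).
\end{equation}
The proofs rest on the fact that $\Delta$ does not depend on $C$.

\begin{lemma}\label{incl}
Let $G$ be simple and separable. Then $\J(G)\subseteq\J(H)$ if and only if $\Delta=0$. If $a,b$ are the endpoints of a critical walk and $C$ is any set separating them in $G$, then $\delta(v)=\eps_H(v|C)$ for all $ab$-walks $v$ of length at most $\ell$.
\end{lemma}

\begin{proof}
If $\Delta=0$, then by \eqref{key} $F^G_{ik|C}=0$ implies $F^H_{ik|C}=0$, which is the inclusion. Otherwise there are $a,b,C$ as stated, and $F^G_{ab|C}=0$. Multiplying \eqref{key} on the right by $(D^H_{bb})^{-1}$ shows that $F^H_{ab|C}$ agrees with $\Delta_{ab}$ up to length $\ell$. In particular, $C$ does not separate $a,b$ in $H$.
\end{proof}

\begin{coro}\label{simple}
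Let $G_0$ arise from a separable graph $G$ by keeping one edge for each coupled pair. Then $G_0$ is separable and Markov equivalent to $G$.
\end{coro}

\begin{proof}
Walks of $G_0$ are walks of $G$, so $\J(G)\subseteq\J(G_0)$ and $G_0$ is separable. Apply Lemma \ref{incl} to $G_0$ and $G$. If there were a critical $ab$-walk, we could take for $C$ a set separating $a,b$ in $G$, and the walk would be active in $G$ given $C$. So $\Delta=0$.
\end{proof}

\begin{lemma}\label{compare}
Let $G,H$ be simple with the same skeleton. Let $v$ be a walk of length at most $\ell$ with distinct endpoints outside $C$. If in one of the graphs no shortening of $v$ is active given $C$, then the same holds in the other, and
\[
\eps_H(v|C)-\eps_G(v|C)=\delta(v).
\]
\end{lemma}

\begin{proof}
Use induction on the length. Each shortening $u$ of $v$ satisfies the hypothesis and has $\delta(u)=0$, so it is active in neither graph.

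Let $v$ lead from $i$ to $k$. Since the skeletons agree, the substitution $\theta$ replaces each step by itself plus a combination of longer walks with the same endpoints. Multiplying by $D^H_{kk}$ or $D^G_{kk}(\theta)$ leaves a walk unchanged or appends a closed walk at $k$. So a term $u$ of $F^H_{ik|C}$ or $F^G_{ik|C}$ contributes to the coefficient of $v$ in \eqref{key} only if $u=v$, with factor 1, or if $u$ is a shortening of $v$. Shortenings have coefficient zero, and the equation follows.
\end{proof}

\begin{lemma}\label{crit}
Let $G,H$ be simple and separable, with the same skeleton, and not Markov equivalent. Then a critical walk $w$ exists. If $C$ separates its endpoints in $G$ and $C'$ separates them in $H$, then $w$ is tight given $C$ in $H$ and tight given $C'$ in $G$. Moreover, $\kappa_G(w)+\kappa_H(w)$ is odd.
\end{lemma}

\begin{proof}
If $\Delta=0$, Lemma \ref{compare} shows that a walk that is tight given some set in one graph is active given that set in the other. Since shortest active walks are tight, the graphs would be Markov equivalent. So there is a critical walk $w$, from $a$ to $b$ say.

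No $ab$-walk is active given $C$ in $G$, or given $C'$ in $H$. By Lemma \ref{compare},
\[
\eps_H(v|C)=\delta(v)=-\eps_G(v|C')
\]
for all $ab$-walks $v$ of length at most $\ell$. These numbers vanish for the shortenings of $w$ and not for $w$. Tightness and the opposite parities follow.
\end{proof}

We are ready for the criterion for chain graphs.

\begin{again}
Two chain graphs are Markov equivalent if and only if they have the same skeleton, the same complexes and the same anchored {\sf V}s. This holds if and only if they have the same Gaussian model.
\end{again}

\begin{proof}
We prove three implications for chain graphs $G,H$.

\emph{Markov equivalence implies equal Gaussian models.} By Lemma \ref{canon}, the defining independences of $H$ belong to $\J(H)=\J(G)$. By Proposition \ref{gauss}, they hold in the Gaussian model of $G$. The roles of $G$ and $H$ may be exchanged.

\emph{Equal Gaussian models imply equal configurations.} A distribution on $A$ lies in the model of $G_A$ exactly when its extension by independent standard Gaussian variables lies in the model of $G$. Thus $G_A$ and $H_A$ have the same model for every $A$. By Proposition \ref{gauss},
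\begin{equation}\label{marg}
G_A\text{ has an $ik$-trek}\iff H_A\text{ has an $ik$-trek}.
\end{equation}
Taking $A=\{i,k\}$ shows that the skeletons agree.

In the subgraph induced by a complex, no trek joins its endpoints. Indeed, for a collision {\sf V} each walk between the endpoints has the {\sf V} as a segment. A longer complex begins and ends with arrows pointing inwards, so (T1) fails. By \eqref{marg}, a complex $\pi$ of $G$ is therefore not a trek in $H$, and some segment $\pi'$ of it is a complex of $H$. In the same way some segment of $\pi'$ is a complex of $G$. That segment must be $\pi$, so $\pi'=\pi$. By symmetry the complexes agree.

Let $(i,h,k,z)$ be an anchored {\sf V} of $G$, with node set $A$. Then $(i,h,z,h,k)$ is a trek in $G_A$, so $H_A$ has an $ik$-trek. The rest of this step refers to $H$, in which $(i,h,k)$ is a collision {\sf V}. A shortest $ik$-trek in $H_A$ must begin with $(i,h,z)$. The levels of $i$ and $k$ are at least that of $h$, and by (T1) so is the level of $z$.

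Suppose that $z$ is in the block of $h$. If $k$ is in that block too, the edges $hz$ and $hk$ have the same type, and $(i,h,z)$ has a collision. Otherwise $k\to h$. Then (T1) puts $i$ in the block of $h$, and (T2) makes the block full or wavy, so that $(i,h,k)$ is not a collision {\sf V}. Both cases are impossible, and hence $z\to h$.

The mark at $h$ of the edge $ih$ thus gives a collision with the mark of $kh$, but not with a head. Both marks must be waves. So $(i,h,k,z)$ is an anchored {\sf V} of $H$, and by symmetry the anchored {\sf V}s agree.

\emph{Equal configurations imply Markov equivalence.} Suppose that the configurations agree and the graphs are not equivalent. Let $w$ be a critical $ab$-walk as in Lemma \ref{crit}, and put
\[
C=C_G(a,b),\qquad C'=C_H(a,b),\qquad S=C\cup C' .
\]
Assume that some shortening of $w$ is active given $S$ in $G$, and take a shortest one, $v$. As $\delta(v)=0$, Lemma \ref{compare} makes $v$ tight given $S$ in both graphs. By Lemma \ref{canon}, it avoids $C$ and $C'$. So $v$ is a trek in $G$ that avoids $C$, although $C$ separates $a,b$. Hence no such shortening exists.

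Lemma \ref{compare} now applies to $w$ and $S$. Since $\delta(w)\ne0$, the walk $w$ is tight given $S$ in one of the graphs. The conclusions of Lemma \ref{crit} are symmetric, so we may take this graph to be $H$. Then $w$ avoids $C'$ by Lemma \ref{canon}. As $w$ is tight given $C'$ in $G$, it is a trek in $G$, and none of its shortenings is. By Lemma \ref{crit}, $\kappa_H(w)$ is odd.

Let $\rho$ be a collision section of $w$ in $H$, and let $\pi$ be $\rho$ with its two neighbouring positions. If $\pi$ were a chordless path, it would be a complex of $H$ and not of $G$. So two nonconsecutive positions of $\pi$ carry equal or coupled nodes. By Lemma \ref{chord}, these nodes lie in a wavy block $g$ of $G$, above which $w$ rises between the two positions. By (T1) and (T3), $w$ passes through $g$ exactly twice, and has in $G$ the form
\[
\dots\ x\sim x'\leftarrow z\ \dots\ z'\to y'\sim y\ \dots
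\]
Here $x=x'$ if the first passage has only one position, and likewise $y'=y$ for the second. The positions of $z$ and $z'$, which may coincide, are inner positions of $\pi$ and so belong to $\rho$.

The nodes $x,y$ are distinct and uncoupled, since otherwise deleting the part of $w$ between them would leave a trek. The nodes $x,x',y',y$ induce a connected subgraph, because the two passages contain equal or coupled nodes. A shortest $xy$-path in this subgraph has an inner node, by symmetry $x'$. Since $x'$ is coupled to $x$, the path begins with $x\sim x'\sim k$, where $k$ is not coupled to $x$. By Lemma \ref{chord}, $z$ is not coupled to $x$ either.

Thus $(x,x',k,z)$ is an anchored {\sf V} of $G$, and hence of $H$. But then $w$ has in $H$ a tail at the position of $z$, which belongs to the collision section $\rho$. This contradiction completes the proof.
\end{proof}

Without full lines, a complex has at most four nodes. This gives the second part of the following corollary, and \eqref{star} shows that three nodes would not do.

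\begin{coro}
Two chain graphs with any mixture of LWF, AMP and multivariate regression blocks are Markov equivalent if and only if their skeletons and complexes agree. Two chain graphs without full lines are Markov equivalent if and only if their induced subgraphs on every set of at most four nodes are.
\end{coro}

We turn to separable graphs in general.

\begin{again}
Two simple separable graphs $G,H$ are Markov equivalent if and only if they have the same skeleton and $\kappa_G(w)\equiv\kappa_H(w)\pmod 2$ for every tight walk $w$ of $G$.
\end{again}

\begin{proof}
In a separable graph, the coupled pairs are those without a separating set. So equivalent graphs have the same skeleton, and $\Delta=0$ by Lemma \ref{incl}. If $w$ is tight given $C$ in $G$, Lemma \ref{compare} gives $\eps_H(w|C)=\eps_G(w|C)\ne0$, and the parities agree. Conversely, if the skeletons agree and the graphs are not equivalent, Lemma \ref{crit} supplies a tight walk of $G$ with different parities.
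\end{proof}

There can be exponentially many tight walks. To avoid listing them, we substitute the transition matrices of an automaton for the steps. This device is known from noncommutative identity testing; see Arvind, Joglekar and Srinivasan (2009). It works here because Lemma \ref{incl} gives the sign of each critical walk without reference to a separating set.

The automaton reads a walk and counts its collision sections. Its five states are tail, head, dot, wave and wave$^*$, and it starts in tail. A full line leaves the state unchanged. Any other step moves it to the mark at the end of the step, except that a wavy line moves it from head to wave$^*$. A step closes a collision section exactly when the current state and the first mark of the step form one of the pairs
\begin{gather*}
(\text{head},\text{head}),\quad(\text{head},\text{dot}),\quad(\text{dot},\text{head}),\\
(\text{wave},\text{wave}),\quad(\text{wave}^*,\text{wave}),\quad(\text{wave}^*,\text{head}).
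\end{gather*}
Let $T_s$ be the $5\times5$ transition matrix of a step $s$ of $H$, with $-1$ in place of $1$ for the transitions that close a collision section. The product of these matrices along a walk $w$ has a single nonzero entry in its row for tail, and this entry is $(-1)^{\kappa_H(w)}$.

\medskip
\noindent{\bf Algorithm 1.} (Deciding whether $\J(G)\subseteq\J(H)$ for separable $G$).
\emph{Let the graphs have $n$ nodes and, together, $e\ge1$ edges. Put $L=20n$ and $q=(2e)^L$. Compute with $5\times5$ matrices of integer polynomials in $t$, modulo $q$ and $t^L$.}
\begin{enumerate}\itshape
\item Keep one edge for each coupled pair of $G$.
\item Evaluate $M_H$ with $tT_s$ in place of each step $s$.
\item Starting from $\theta=0$, carry out $L$ rounds of \eqref{iter}.
\item Accept if $M_G(\theta)=M_H$ in all entries, and reject otherwise.
\end{enumerate}

\begin{again}
For a separable graph $G$ and an arbitrary graph $H$, one can decide in deterministic polynomial time whether $\J(G)\subseteq\J(H)$. In particular, Markov equivalence of separable graphs is decidable in polynomial time.
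\end{again}

\begin{proof}
Step 1 preserves $\J(G)$ by Corollary \ref{simple}. The substitution is a ring homomorphism that sends all walks of length at least $L$ to zero. So step 4 tests whether the image of $\Delta$ vanishes. If the inclusion holds, then $\Delta=0$ by Lemma \ref{incl}, and the algorithm accepts.

Otherwise take $a,b,C$ as in Lemma \ref{incl}. The critical $ab$-walks are the shortest $ab$-walks of $H$ that are active given $C$. Whether a walk is active can be checked in one pass, stopping at the first violation. It suffices to record the current node, the state of the automaton and, for the current run and the one before it, whether it has met $C$. There are $20n$ records. A shortest active walk repeats none of them, since the part between two equal records could be deleted. Hence $\ell<L$.

Take the coefficient of $t^\ell$ in the image of $\Delta_{ab}$ and sum its row for tail. By Lemma \ref{incl}, each critical $ab$-walk $w$ contributes
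\[
\delta(w)(-1)^{\kappa_H(w)}=1 .
\]
The sum is the number of these walks, which lies between 1 and $(2e)^\ell<q$. It is nonzero modulo $q$, so the algorithm rejects.

Collision walks, too, are recognised with a fixed number of states. Thus $K_G(\theta)$ and $K_H$ can be evaluated by recursion on the length, keeping one sum for each initial node, current node and state. This takes $O(nL(n+e))$ ring operations, including the inversion of the diagonal entries by geometric series. There are $O(L)$ evaluations, and a ring operation needs $O(L^2)$ operations modulo $q$. The total is $O(n^5(n+e))$ operations on integers of $O(n\log 2e)$ bits. Equivalence is decided by testing both inclusions.
\end{proof}

Separability of $G$ is assumed by Algorithm 1 and is not checked. It holds for all chain graphs by Lemma \ref{canon}. For general graphs it is hard to verify, as is shown next.

\section*{Appendix: The difficulty of finding separating sets}

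\begin{prop}
It is NP-hard to decide whether a simple graph with dashed and dotted lines is separable. Unless ${\rm P}={\rm NP}$, no polynomial time algorithm finds a separating set for a given uncoupled pair in every separable graph of this kind.
\end{prop}

\begin{proof}
Start from a 3-SAT formula with distinct variables in each clause. Replace each variable by at least three copies, using a different copy for each occurrence, and force the copies to be equal by a cycle of implications. Satisfiability is preserved, and any two clauses now share at most one variable.

Take nodes $a,b$ and one node for each occurrence of a literal. For each clause, lead a dotted path from $a$ through its literals to $b$. Join complementary literals by dashed lines. On a walk in this graph, an inner position is a collision section exactly when one of its two edges is dashed.

Let $u,v$ be an uncoupled pair other than $a,b$, with $v$ a literal. Let $C$ consist of the two dotted neighbours of $v$. No dashed line joins two nodes of $C\cup\{v\}$. So a $vu$-walk that is active given $C$ consists of a dotted line to some $x\in C$ and a dashed line from $x$ to $u$. If there is such a walk, then $u$ is a literal, and we try its dotted neighbours instead. These cannot fail as well, since the clauses of $u$ and $v$ would then share two variables. Hence $u,v$ can be separated.

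Suppose that the formula is satisfiable, and let $C$ be the set of true literals in a satisfying assignment. An $ab$-walk that is active given $C$ has no dashed line, since both ends of that line would lie in $C$. Every dotted $ab$-walk meets $C$. So $C$ separates $a,b$.

Conversely, let $C$ separate $a,b$. Each clause has a literal in $C$ with no dashed neighbour in $C$. Otherwise its path would become active on inserting, at each of its nodes in $C$, a dashed line to such a neighbour and back. Choose one such literal in each clause. No two of them are complementary, so the formula is satisfiable.

Thus the graph is separable exactly when the formula is satisfiable. A proposed separating set for $a,b$ can be checked in polynomial time, by a search through the records in the proof of Theorem \ref{t3}. An algorithm that finds one for every separable input, stopped at its time bound, would therefore decide satisfiability.
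\end{proof}

\end{document}
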